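# ON REGULARIZATION OF A CONVEX EXTREMAL PROBLEM BY MINIMIZATION OVER SMALL BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a lower semicontinuous convex functional on a closed convex set in a Hilbert space have a minimizer of norm at most $R$, and let the set contain $0$. We construct a minimizing sequence that converges strongly to the minimizer of least norm. The construction only minimizes the functional itself over balls of radius at most $r\le R$, and projects the centre onto the feasible set when a ball misses it. The errors of these minimizations are prescribed and may tend to zero arbitrarily slowly. Put $\rho=R/r$. With exact minimization, distance $\delta<R/2$ is reached after $O(\rho^2+\sqrt\rho\,\ln(R/\delta))$ balls. With errors, the error in the functional is $O(\rho)$ times as large, once order $\rho^2$ balls have been used. In infinite dimension no deterministic method using the same operations improves either order.

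**1°. The problem. Outline of the method.** Let $H$ be a real Hilbert space, $U\subseteq H$ a closed convex set containing $0$, and $J:U\to\mathbb R$ a lower semicontinuous convex functional. Suppose that $J$ attains its infimum $J^*$, and let $U^*$ be the set of minimizers. We seek the *normal solution* $u^*$, the element of $U^*$ of least norm. A bound $R\ge\alpha^*:=\|u^*\|$ is given.

Tikhonov's method $^{(1)}$ approximates $u^*$ by changing the functional. Budak, Vignoli and Gaponenko $^{(2)}$ keep the functional and minimize it over the part of $U$ in a ball with centre $0$ and radius at most $R$. Their main theorem concerns bounded $U$, continuous $J$, and any prescribed errors $\varepsilon_n\to0$. It gives numbers $\alpha_n\uparrow\alpha^*$ and points $u_n\to u^*$, without a rate. Each step includes a minimization over the whole of $U$. Later level-set and bisection methods $^{(3-5)}$ need only logarithmically many auxiliary problems, but these problems are still global.

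Minimization over balls of a small radius $r$ has been studied as a way of finding some minimizer. Put $\rho=R/r$. Accuracy $\varepsilon$ in the functional can be reached with $O(\rho^{2/3}\ln(1/\varepsilon))$ balls $^{(6,7)}$. Repeated exact minimization around the current point reaches $U^*$ in $\lceil\rho^2\rceil$ steps $^{(8)}$, and this order is sharp for that iteration $^{(9)}$. Perturbations of the iteration are treated in $^{(10)}$. These results do not select the normal solution. To my knowledge, the cost of selecting it with small balls has not been determined.

We prove that the theorem of $^{(2)}$ holds with balls of arbitrarily small fixed radius, with estimates whose constants do not depend on $J$ (Theorem 1). We then show that, for deterministic methods in infinite dimension, the estimates have the best possible order in $\rho$ (Theorem 2). For $r=R$ the algorithm is ordinary bisection with the balls of $^{(2)}$. The new content is the case $r<R$ and the lower bounds.

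The algorithm keeps an almost minimizing point $x$ and a half-space $\langle u,z\rangle\ge\|z\|^2$ that is meant to contain $u^*$. A ball protruding slightly into this half-space is contracted towards $x$ until its radius is at most $r$. One minimization over the contracted ball then improves either $x$ or $z$. Contraction of the domain is used in $^{(11)}$, and such half-spaces in $^{(12,13)}$. The coupling of two points that produces $\sqrt\rho$ is modelled on accelerated gradient methods $^{(14,15)}$.

**2°. Definitions and auxiliary lemmas.** Fix $0<r\le R$, so that $\rho\ge1$. Let $B(c,t)$ be the closed ball with centre $c$ and radius $t$, and let $P_U$ be the metric projection onto $U$.

A *call of accuracy* $\eta\ge0$ specifies a ball $B=B(c,t)$ with $0\le t\le r$. If $B$ meets $U$, the *answer* is a point $p\in B\cap U$ with
$$J(p)\le\min_{B\cap U}J+\eta,$$
together with the value $J(p)$. Any such point may be returned. If $B$ misses $U$, the answer is $p=P_Uc$, which does not involve $J$.

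**Lemma 1.** *Let $p$ answer the call $B=B(c,t)$ of accuracy $\eta$, and let $w\in U$, $0<s<1$. If $B\cap U=\emptyset$, or if $s(J(p)-J(w))>\eta$, then*
$$(1-s)\|w-p\|^2\le\|w-c\|^2-t^2 .$$

*Proof.* If $B\cap U=\emptyset$, then $\|p-c\|>t$, and the projection satisfies $\|w-p\|^2\le\|w-c\|^2-\|p-c\|^2$. Otherwise put $p_s=(1-s)p+sw\in U$. Then $J(p_s)<J(p)-\eta$, so $p_s\notin B$. Hence
$$t^2<\|p_s-c\|^2\le(1-s)t^2+s\|w-c\|^2-s(1-s)\|w-p\|^2 .$$
Subtract $(1-s)t^2$ and divide by $s$. ∎

The next lemma combines inexact forms of the iterations in $^{(8)}$ and $^{(11)}$.

**Lemma 2.** *At most $6\rho^2$ calls of accuracy $\eta$ give a point $x_0\in U$ with $\|x_0\|\le2R$ and $J(x_0)\le J^*+2\rho\eta$.*

*Proof.* If $\rho=1$, we make the single call $B(0,R)$. Otherwise put $K=\lfloor2\rho^2\rfloor+1\le3\rho^2$ and $s=1/(2\rho^2)$. Let $v_0=0$, and let $v_k$ answer $B(v_{k-1},r)$ for $k=1,\dots,K$. Write $D_k=\|v_k-u^*\|^2$. If $D_{k-1}\le R^2$ and $J(v_k)>J^*+2\rho^2\eta$, Lemma 1 gives
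$$(1-s)D_k\le D_{k-1}-r^2\le(1-s)D_{k-1}-r^2/2,$$
so $D_k\le D_{k-1}-r^2/2$. Since $D_0\le R^2<Kr^2/2$, there is a first $k\in[1,K]$ with $J(v_k)\le J^*+2\rho^2\eta$. For this $k$ we have $D_{k-1}\le R^2$, and so $\|v_k\|\le3R$.

Among those $v_1,\dots,v_K$ whose norm is at most $3R$, let $y_0$ have the least value of $J$. Let $y_{k+1}$ answer $B((1-1/\rho)y_k,r)$. This ball contains the point $(1-1/\rho)y_k+u^*/\rho$ of $U$. Therefore
$$J(y_{k+1})-J^*\le(1-1/\rho)(J(y_k)-J^*)+\eta,\qquad \|y_{k+1}\|-R\le(1-1/\rho)(\|y_k\|-R).$$
Since $(1-1/\rho)^K\le e^{-2\rho}\le1/(2\rho^2)$, the point $x_0=y_K$ has the required properties. ∎

We also need a standard fact.

**Lemma 3.** *For every $u\in H$,*
$$\|u-u^*\|^2\le\|u\|^2-\alpha^{*2}+2\alpha^*\operatorname{dist}(u,U^*).\tag{1}$$
*If $u_n\in U$, $J(u_n)\to J^*$ and $\limsup\|u_n\|\le\alpha^*$, then $u_n\to u^*$ strongly.*

*Proof.* We have $\|u-u^*\|^2=\|u\|^2-\alpha^{*2}+2\langle u^*,u^*-u\rangle$, and $\langle u^*,u^*-v\rangle\le0$ for $v\in U^*$. This gives (1). The sequence $u_n$ is bounded, and its weak cluster points lie in $U^*$. Hence $\limsup\langle u^*,u^*-u_n\rangle\le0$, and the same identity proves convergence. ∎

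**3°. The algorithm and its convergence.** We first describe one *cycle*, which consists of $M\ge14\rho^2$ calls of accuracy $\eta$.

**Initial step.** Find $x_0$ by Lemma 2 and set
$$x=x_0,\quad z=0,\quad a=0,\quad b=\max\{R,\|x_0\|\},\quad \ell=J(x_0)+16\rho\eta .$$
The level $\ell$ stays fixed during the cycle.

**General step.** Put $d=b-a$. Let $\tau$ be the largest number in $(0,1]$ with $\tau(\tau a+d/2)\le r$. Put
$$h=\tau a+d/2,\qquad c=(1-\tau)(x+\tau z),$$
and let $p$ answer the call $B(c,\tau h)$.

a) If the ball meets $U$ and $J(p)\le\ell$, replace $x$ and $b$ by
$$x'=p,\qquad b'=b-\tau d/2 .$$

b) Otherwise put $q=(p-(1-\tau)x)/\tau$, and replace $a$ and $z$ by
$$a'=a+\tau d/4,\qquad z'=a'q/\|q\| .$$
If $q=0$, take for $z'$ any vector of norm $a'$.

The general step is repeated until all $M$ calls are used. The result of the cycle is the pair $(x,a)$.

**Lemma 4.** *The result of a cycle satisfies $x\in U$, $\|x\|\le2R$, $a\le\alpha^*$, and*
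$$J(x)\le J^*+18\rho\eta,\qquad \|x\|\le a+2R\exp\Big(-\frac{M-14\rho^2}{8\sqrt\rho}\Big).$$

*Proof.* The following properties hold after the initial step:
$$x\in U,\qquad J(x)\le\ell,\qquad \|x\|\le b\le2R,\qquad \|z\|=a<b;\tag{2}$$
$$\text{if }\alpha^*\le b,\ \text{ then }\ \langle u^*,z\rangle\ge a^2 .\tag{3}$$
We show that the general step preserves them.

In case a),
$$\|p\|\le(1-\tau)(b+\tau a)+\tau h=b-\tau d/2=b',$$
and $a<b'<b$. Since $z$ and $a$ are unchanged, (2) and (3) persist.

In case b), property (2) is clear. To check (3), assume $\alpha^*\le b$ and put
$$w=(1-\tau)x+\tau u^*,\qquad s=h/(8b)\in(0,1/8].$$
If $\tau<1$, then $\tau h=r$. If $\tau=1$, then $h\ge b/2$. In both cases $s\tau\ge1/(16\rho)$. If the ball meets $U$, then $J(p)>\ell$, so
$$s(J(p)-J(w))>s\tau(\ell-J^*)\ge\eta .$$
Thus Lemma 1 applies whether or not the ball meets $U$. Since $w-p=\tau(u^*-q)$ and $w-c=\tau(u^*-(1-\tau)z)$, it gives, together with (3),
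$$(1-s)\|u^*-q\|^2\le\|u^*-(1-\tau)z\|^2-h^2\le\alpha^{*2}-(1-\tau^2)a^2-h^2 .$$
The right side equals $\alpha^{*2}-a^2-\Delta$, where $\Delta=\tau ad+d^2/4$. Moreover,
$$s(\alpha^{*2}-a^2)\le2sbd=hd/4\le\Delta/2 .$$
So the right side is at most $(1-s)(\alpha^{*2}-a^2)-\Delta/2$, and
$$\|u^*-q\|^2\le\alpha^{*2}-a^2-\Delta/2\le\alpha^{*2}-a'^2 .$$
This says that $2\langle u^*,q\rangle\ge a'^2+\|q\|^2$. As $a'>0$, it follows that $q\ne0$ and $\langle u^*,q\rangle\ge a'\|q\|$. Hence $\langle u^*,z'\rangle\ge a'^2$, which is (3).

Now $a\le\alpha^*$ follows from (3) if $\alpha^*\le b$, and from $a<b$ otherwise. Also $J(x)\le\ell\le J^*+18\rho\eta$.

It remains to estimate $d$, since $\|x\|\le a+d$. Initially $d\le2R$, and every step reduces $d$ by at least $\tau d/4$. If $\tau<1/(2\sqrt\rho)$, then $\tau^2a+\tau d/2=r$ and $\tau^2a<r/2$, so $\tau d>r$. There are therefore at most $8\rho$ such steps. The other general steps number at least $M-6\rho^2-8\rho\ge M-14\rho^2$, and each multiplies $d$ by at most $1-1/(8\sqrt\rho)$. ∎

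Now let numbers $\varepsilon_n\ge0$ with $\varepsilon_n\to0$ be prescribed, and let the $n$-th call have accuracy $\varepsilon_n$. For $i=0,1,\dots$, assign the calls numbered $2^i,\dots,2^{i+1}-1$ to a cycle with $M=2^i$. Its accuracy $\eta_i$ is the largest of the corresponding $\varepsilon_k$. If $2^i<28\rho^2$, these calls are left unused and the result is $(0,0)$.

After the $n$-th call, let $u_n$ be the point given by the last completed cycle. Let $\alpha_n$ be the largest $a$ given by a completed cycle.

**Theorem 1.** *Under the assumptions of 1°, for every $r\in(0,R]$ and every prescribed sequence $\varepsilon_n\to0$:*

1) *$\alpha_n$ is nondecreasing and tends to $\alpha^*$;*

2) *$u_n\to u^*$ strongly and $J(u_n)\to J^*$;*

3) *for $n\ge112\rho^2$,*
$$J(u_n)-J^*\le18\rho\max_{n/4<k\le n}\varepsilon_k,\qquad \|u_n\|\le\alpha_n+2R\,e^{-n/(64\sqrt\rho)},\tag{4}$$
$$\|u_n-u^*\|^2\le6R^2e^{-n/(64\sqrt\rho)}+2\alpha^*\operatorname{dist}(u_n,U^*).\tag{5}$$
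*If the calls are exact, the last term in (5) is zero.*

*Proof.* The last completed cycle has $2^i>n/4$. For $n\ge112\rho^2$ this gives $M>28\rho^2$ and $M-14\rho^2>n/8$. So (4) follows from Lemma 4. That lemma also gives $\alpha_n\le\alpha^*$ and $\|u_n\|+\alpha^*\le3R$, so (5) follows from (1). With exact calls, (4) shows that $u_n\in U^*$.

Assertion 2) follows from (4) and Lemma 3. Finally, $\alpha_n$ is nondecreasing by construction, and $\|u_n\|-o(1)\le\alpha_n\le\alpha^*$. ∎

For $r=R$ we always have $\tau=1$ and $c=0$. Only the auxiliary problems of $^{(2)}$ then occur, and no projection is needed. Thus Theorem 1 contains both conclusions of the main theorem of $^{(2)}$.

**4°. On the optimality of the estimates.** In this section $H$ is infinite-dimensional. A *method with $n$ calls* is any deterministic rule that knows $U$, $R$ and $r$, chooses $n\ge1$ calls successively from the earlier answers, and then names a point $\hat u$. It has no other access to $J$.

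We use the resisting-oracle technique of Nemirovsky and Yudin $^{(16)}$. The first example is a geometrically weighted form of the chain used in $^{(6)}$. The Blaschke-product estimate in the second is a classical device of rational approximation $^{(17)}$.

**Theorem 2.** *Fix a method with $n$ calls. For each statement below there are a closed convex set $U\subseteq B(0,R)$ containing $0$, a continuous convex functional $J$, and admissible answers for which the statement holds. In 1)–3) the calls are exact.*

1) *If $n\le\rho^2/16$, then $\|\hat u-u^*\|\ge R/2$.*

2) *If $\rho\ge144$, then $\|\hat u-u^*\|\ge\frac14R\rho^{-3/4}e^{-12n/\sqrt\rho}$.*

3) *For any $\rho\ge1$, $\|\hat u-u^*\|\ge5^{-n-1}R$.*

4) *If every call permits an error $\eta$, then $J(\hat u)-J^*\ge\rho\eta$.*

*Proof of 1).* Let $N=\lfloor\rho^2/4\rfloor\ge\rho^2/8$, $U=B(0,R)$, and
$$J(u)=\max\Big\{0,\ \max_{1\le k\le N}3^{-k}\big(2r-\langle u,e_k\rangle\big)\Big\}.$$
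The orthonormal vectors $e_k$ are chosen during the run. For $k\le n$, take $e_k$ orthogonal to the first $k$ centres. Take the remaining ones orthogonal to all centres and to $\hat u$.

On the $k$-th ball, $|\langle u,e_l\rangle|\le r$ for $l\ge k$. There the $k$-th term is at least $3^{-k}r$, and every later term is at most $3^{-k}r$. So the $k$-th call can be answered from $e_1,\dots,e_k$ alone. The normal solution is $2r\sum e_k$, and $\|\hat u-u^*\|^2\ge4r^2(N-n)\ge R^2/4$.

*Proof of 2).* **The model problem.** Write $H=\mathbb R\oplus E$ and $E=E_1\oplus E_2$, where $E_1$ is identified with $L^2((0,\pi),d\theta/\pi)$ and $E_2$ is infinite-dimensional. Let $A$ be multiplication by $(1-\cos\theta)/(2r)$ on $E_1$ and zero on $E_2$. Then $0\le A\le1/r$.

Put $D=\sqrt{rR}/4$ and $\mu=4/R$. Let $x^*\in E_1$ be the constant function $D$, and let $g=(A+\mu)x^*$. Define
$$U=\{(\xi,x):0\le\xi\le R/2,\ \|x\|\le D\},\qquad J=\max\{F,0\},$$
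$$F(\xi,x)=R/4-\xi+\tfrac12\langle A(x-x^*),x-x^*\rangle-\mu\langle x^*,x-x^*\rangle .$$
We have $F(R/4,x^*)=0$, and $F(\xi,x)\le0$ implies $\frac R4(\xi-\frac R4)+\langle x^*,x-x^*\rangle\ge0$. So the normal solution is $(R/4,x^*)$. On the face $\Gamma=U\cap\{\xi=R/2\}$ we have $F\le-R/4+R/8+r/2\le0$, so $\Gamma\subseteq U^*$.

**The answers.** Consider a call $B=B(c,t)$ with $c=(\xi_0,y)$. If $\operatorname{dist}(c,U)\ge t$, answer $P_Uc$. Otherwise, if $B$ meets $\Gamma$, answer the point of $\Gamma$ nearest to $c$. In these two cases the $E$-component of the answer is a multiple of $y$, and we put $\omega=1/r$.

In the remaining case, answer a minimizer $(\xi,x)$ of $F$ on $B\cap U$. It also minimizes $J$ there. Slater's condition holds and $\xi<R/2$. Hence there are multipliers $\lambda,\nu,\kappa\ge0$, for the ball and for the constraints $\|x\|\le D$ and $\xi\ge0$, such that
$$\lambda(\xi-\xi_0)=1+\kappa,\qquad Ax-g+\nu x+\lambda(x-y)=0 .$$
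The first equation gives $\lambda\ge1/r$. Thus
$$x=(A+\omega)^{-1}(g+\lambda y),\qquad \omega=\lambda+\nu\ge1/r .$$

Let $\omega_k$ be the number obtained at the $k$-th call, and put
$$V_k=\Big\{P(A)\prod_{j=1}^k(A+\omega_j)^{-1}g:\ P\text{ a polynomial of degree at most }k\Big\}\subset E_1 .$$
These spaces increase and contain $g$. In all three cases, if $y\in V_{k-1}\oplus W$ for a subspace $W\subset E_2$, then the $E$-component of the answer lies in $V_k\oplus W$.

**Rotation.** After $k$ calls we keep a linear isometry $T$ of a finite-dimensional subspace $L\subset E$ onto $V_k\oplus W$, with $W\subset E_2$. Initially $L=V_0$, $T$ is the identity, and $W=\{0\}$.

Suppose the $k$-th centre is $(\xi_0,y)$. If $y\notin L$, extend $T$ to $L+\mathbb Ry$ by sending the new orthogonal direction into $E_2\ominus W$, and enlarge $W$ accordingly. Let $(\xi,x)$ be the model answer for the centre $(\xi_0,Ty)$ and the same radius. Enlarge $L$ again so that $T$ maps it onto $V_k\oplus W$. Return $(\xi,T^{-1}x)$, with the value $J(\xi,x)$.

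At the end, treat the $E$-component $\hat x$ of $\hat u$ in the same way as $y$, and extend $T$ to an orthogonal transformation of $E$. The set $U$ is invariant under it. So all the answers are exact for the functional $J(\xi,Tx)$, whose normal solution is $u^*=(R/4,T^{-1}x^*)$. Since $T\hat x\in V_n\oplus E_2$,
$$\|\hat u-u^*\|\ge\|T\hat x-x^*\|\ge\operatorname{dist}(x^*,V_n).\tag{6}$$

**The distance to $V_n$.** For $v\in V_n$ we have $x^*-v=\psi(A)x^*$, where
$$\psi(\sigma)=1-\frac{(\sigma+\mu)P(\sigma)}{\prod_{j=1}^n(\sigma+\omega_j)},\qquad\deg P\le n .$$
Since $\omega_j\ge1/r>\mu$, we have $\psi(-\mu)=1$.

Put $\sigma(\zeta)=-(1-\zeta)^2/(4r\zeta)$. Then $\sigma(e^{i\theta})=(1-\cos\theta)/(2r)$. The map $\sigma$ is injective on the punctured unit disc, and it maps $(0,1)$ increasingly onto $(-\infty,0)$. Define $\zeta_0,\dots,\zeta_n\in(0,1)$ by $\sigma(\zeta_0)=-\mu$ and $\sigma(\zeta_j)=-\omega_j$. Then $\zeta_j<1/5$ for $j\ge1$, and $1-\zeta_0=4\sqrt{\zeta_0/\rho}$. As $\rho\ge144$,
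$$\zeta_0\ge2/3,\qquad 3/\sqrt\rho\le1-\zeta_0\le4/\sqrt\rho .$$

In the closed disc, $\psi(\sigma(\zeta))$ can have poles only at $0,\zeta_1,\dots,\zeta_n$, counted with multiplicity. Hence
$$\Psi(\zeta)=\psi(\sigma(\zeta))\,\zeta\prod_{j=1}^n\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}$$
is analytic there. Its root mean square on the unit circle is $\|x^*-v\|/D$. The Cauchy–Schwarz inequality, applied to its Taylor series, gives
$$\frac{\|x^*-v\|}{D}\ge\sqrt{1-\zeta_0^2}\;|\Psi(\zeta_0)|=\zeta_0\sqrt{1-\zeta_0^2}\,\prod_{j=1}^n\frac{\zeta_0-\zeta_j}{1-\zeta_j\zeta_0}.$$
Here $\zeta_0\sqrt{1-\zeta_0^2}\ge\rho^{-1/4}$, and each factor of the product equals
$$1-\frac{(1-\zeta_0)(1+\zeta_j)}{1-\zeta_j\zeta_0}\ge1-\frac6{\sqrt\rho}\ge e^{-12/\sqrt\rho}.$$
Since $D=R/(4\sqrt\rho)$, statement 2) follows from (6).

*Proof of 3).* Let $U=\{\xi Re:0\le\xi\le1\}$ with $\|e\|=1$, and
$$J=\max\Big\{0,\ \max_{1\le k\le n+1}2^{-k}(\gamma_k-\xi)\Big\},\qquad\gamma_k=\sum_{i=1}^k\beta_i5^{-i},\quad\beta_i\in\{1,4\}.$$
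If the $k$-th ball meets $U$, answer the right endpoint $\xi_k$ of the intersection, and choose $\beta_k$ so that $|\xi_k-\gamma_k|>5^{-k}$. If it does not, choose $\beta_k$ arbitrarily.

For $l>k$ we have $0<\gamma_l-\gamma_k<5^{-k}$. So at $\xi_k$ the $l$-th term is negative or does not exceed the $k$-th term. Thus $J(\xi_k)$ does not depend on later digits. The normal solution is $\gamma_{n+1}Re$. Its two possible positions are $3\cdot5^{-n-1}R$ apart, and we take the one farther from $\hat u$.

*Proof of 4).* Let $U=B(0,R)$, and answer every call by $P_Uc$, with value $0$. Then choose a unit vector $e$ orthogonal to all centres and to $\hat u$, and put $J(u)=-(\eta/r)\langle u,e\rangle$. On each ball $J\ge-\eta$, so the answers are admissible. But $J(\hat u)=0$ and $J^*=-\rho\eta$. ∎

Statement 4) shows that the factor $\rho$ in (4) is necessary. The other statements determine the cost of strong approximation.

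**Corollary.** *Let $H$ be infinite-dimensional, $\rho\ge1$ and $0<\delta<R/2$. Let $N(\delta)$ be the least $n\ge1$ for which some deterministic method with $n$ exact calls guarantees $\|\hat u-u^*\|\le\delta$ on all problems of 1°. Then*
$$\frac1{55}\Big(\rho^2+\sqrt\rho\,\ln\frac R\delta\Big)\le N(\delta)\le\Big\lceil14\rho^2+16\sqrt\rho\,\ln\frac{3R}\delta\Big\rceil .$$

*Proof.* The upper bound follows from Lemma 4 with $\eta=0$ and from (1). Write $N=N(\delta)$. Statement 1) gives $\rho^2<16N$. If $\rho\ge144$, statement 2) gives
$$\sqrt\rho\,\ln(R/\delta)\le12N+\sqrt\rho\,\ln(4\rho^{3/4})\le12N+\rho^2\le28N .$$
If $\rho<144$, statement 3) gives $\sqrt\rho\,\ln(R/\delta)\le12(N+1)\ln5\le39N$. Adding the bound on $\rho^2$ completes the proof. ∎

In the example for 2), the value $J^*=0$ and the minimizer $(R/2,0)$ are the same for every rotation. They may therefore be told to the method in advance. The term $\sqrt\rho\,\ln(R/\delta)$ is thus the cost of selecting the normal solution, even when the minimization problem has already been solved.

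**5°. On the case of an unknown bound.** Strong convergence does not require knowledge of $R$. Run the $i$-th cycle with $R=r\rho_i$, where
$$\rho_i=\min\{(2^i/28)^{1/2},\ \eta_i^{-1/2}\},$$
and leave it unused if $\rho_i<1$. All steps are defined even when $R<\alpha^*$. Since $\rho_i\to\infty$, Lemma 4 applies for all large $i$ and gives
$$J(x)\le J^*+18\sqrt{\eta_i},\qquad\|x\|\le\alpha^*+2r\rho_i\exp\big(-\tfrac74\rho_i^{3/2}\big).$$
By Lemma 3, $u_n\to u^*$ strongly whenever $U^*$ is nonempty. The estimates (4) and (5) are not claimed for this variant.
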